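# SAMPLING TIMES THAT CONCEAL A BERNOULLI PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-valued Bernoulli process is observed on a prescribed countable set of times, and we are asked to guess its distribution. When the whole path is observed, Ornstein and Weiss showed how to do this almost surely, in the $\bar d$-metric. We show that their continuous-time theorem can fail completely under sampling. At the times $\log p$, $p$ prime, their scheme still converges in probability, yet no Borel function of the entire infinite sample gives even the frequency of a symbol for all Bernoulli processes. This negative statement holds for every rationally independent sequence of reals and every lacunary sequence of integers, and no weaker lower bound on the ratios can replace lacunarity. We also show that the sets of integers along which the frequency can be guessed sequentially, almost surely and for every Bernoulli process, do not form a Borel family.

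## 1. Statements of results

**1.1. Introduction.** Ornstein and Weiss [16] gave a scheme that watches a $B$-process up to time $n$ and produces a guess which converges to the process in $\bar d$ with probability 1. In continuous time the scheme reads the whole path on $[0,n]$. We ask what remains of this theorem when the process is read only on a given countable set of times.

The last section of [16] recalls an example of Blackwell [4]. It consists of two families of nonstationary processes, each member of one singular to each member of the other, which no Borel set separates. The ergodic theorem excludes this for the fully observed ergodic processes with, say, low and high frequency of 1's. We show that it does occur for sampled $B$-processes, even when the gaps between the sampling times tend to 0. We then show that no Borel condition on a set of integers decides whether frequencies can be guessed along it almost surely.

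**1.2. Three ways of revealing a process.** A *system* is an aperiodic ergodic measure-preserving transformation or measurable flow $f_t$ on a standard probability space $(\Omega,\mu)$. A *partition* is a measurable map $P:\Omega\to A=\{0,\dots,q-1\}$, $q\ge2$. Partitions form a complete metric space under $\mu\{P\neq Q\}$, and each defines a process $x_t=P(f_t\omega)$. No regularity of paths is assumed, and the partitions we construct are only measurable.

The process is a *$B$-process* if the system is a Bernoulli shift or flow, possibly of infinite entropy. Factors and countable products of Bernoulli systems are Bernoulli [15]. The distance $\bar d(X,Y)$ is the least value of $\Pr\{x_0\ne y_0\}$ over stationary couplings. The *frequency* of $X$ is $p(X)=\Pr\{x_0=1\}$.

For an infinite set of times $T=\{t_1,t_2,\dots\}$, the *sample* is the point $(x_t)_{t\in T}$ of $A^T$. Let $J(X)$ be either the frequency or the process itself, with the metric $\bar d$. We say that $T$ reveals $J$

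- *in probability* if there are functions $s_n$ such that $s_n(x_{t_1},\dots,x_{t_n})\to J(X)$ in probability for every $B$-process $X$;
- *sequentially* if the same holds with probability 1;
- *in the Borel sense* if one Borel function of the sample equals $J(X)$ almost surely for every $B$-process $X$.

In the last definition a process is specified by its finite-dimensional distributions at rational times. The second property implies the other two, and none of them depends on the enumeration of $T$. Our positive results hold for every finite alphabet, and the negative ones already hold for two symbols.

**1.3. Sets that conceal the frequency.** A set of positive integers is *lacunary* if $t_{n+1}/t_n\ge\rho>1$ for all $n$. A set of reals is *independent* if it is linearly independent over $\mathbb Q$.

**THEOREM 1.** *Let $T$ be lacunary (in discrete time) or countably infinite and independent (in continuous time). Fix any system.*

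(i) *For every meager $M\subset A^T$, the partitions whose sample lies outside $M$ almost surely form a residual set.*

(ii) *Let $\varepsilon>0$. No Borel set contains the sample almost surely for all partitions with $p<\varepsilon$ and omits it almost surely for all partitions with $p>1-\varepsilon$.*

*In particular, $T$ does not reveal the frequency in the Borel sense.*

Since $B$-processes are mixing, every unbounded $T$ reveals the frequency in probability. Along such a $T$ the samples of two $B$-processes with different frequencies are therefore mutually singular. Thus (ii) is Blackwell's phenomenon, and it takes place inside any single Bernoulli system.

**1.4. Continuous time.** Say that $T\subset\mathbb R$ has *fine stretches* if for every $k$ it contains points $a_0<\dots<a_r$ with $a_r-a_0\ge k$ and all gaps at most $1/k$.

**THEOREM 2.** (a) *A countable set with fine stretches reveals the process in probability.*

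(b) *The set $\bigcup_{k\ge0}\big([k,k+1)\cap2^{-k}\mathbb Z\big)$ reveals the process sequentially.*

(c) *There is a countable set that reveals the process both in probability and in the Borel sense, but does not reveal the frequency sequentially.*

The logarithms of the primes are independent by unique factorization, and their gaps tend to 0 by the prime number theorem. They therefore reveal the whole process in probability, but not even the frequency in the Borel sense. The same is true of almost every realization of a Poisson process, and of suitable arbitrarily small perturbations of the set in (b).

**1.5. Discrete time.** For the whole process, none of these distinctions arises in discrete time. The following is a simple consequence of known theorems, included for contrast.

**PROPOSITION.** *A set of positive integers reveals the process, in any of the three senses, if and only if it contains arbitrarily long intervals.*

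For the frequency, the growth condition in Theorem 1 is sharp.

**THEOREM 3.** *If $0<\varepsilon_n\le1$ and $\varepsilon_n\to0$, then some set of positive integers with $t_{n+1}/t_n\ge1+\varepsilon_n$ for all $n$ reveals the frequency sequentially.*

**1.6. There is no Borel criterion.** One would like a test, like the one in the Proposition, for the sets of integers that reveal the frequency sequentially. There is none.

A *node* is a nonempty finite sequence of positive integers. A *tree* is a set of nodes that contains all nodes of length 1 and is closed under taking nonempty initial segments.

**THEOREM 4.** *There is a continuous map $\Sigma\mapsto T_\Sigma$ from trees to infinite subsets of $\mathbb N$ with the following properties.*

(i) *If $\Sigma$ has an infinite branch, then $T_\Sigma$ contains a sequence of finite sets on which the proportion of 1's converges almost surely to $p(X)$, for every $B$-process $X$.*

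(ii) *If $\Sigma$ has no infinite branch, then $T_\Sigma$ does not reveal the frequency sequentially.*

*Consequently the sets that reveal the frequency sequentially do not form a Borel subset of $2^{\mathbb N}$.*

**1.7. Earlier work.** Ergodic averages are known to diverge along lacunary sequences [1] and along independent ones [3]. They also diverge along every sequence whose ratios tend to 1 slowly enough [14]. These results concern averages, and they leave open whether the data can be used in another way. Theorem 1 excludes every Borel method. Theorem 3, compared with [14], shows that divergence of the usual averages does not suffice for that conclusion.

There are also impossibility theorems for fully observed processes [8, 16, 19], and Yao [21] recently constructed two families of ergodic processes that can be told apart in probability but not almost surely. Under full observation, however, the process is always a Borel function of the sample.

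Several of our devices are borrowed. The category arguments descend from [4] and [6], and Lemma 2.2 is a form of the construction behind [1]. Random thinning of averages goes back to Bourgain [5], and trees were used to prove a non-Borel theorem in ergodic theory in [7]. Lemma 4.3 uses Hamming codes as in the well-known hat-guessing puzzle, and is akin to Rudin's counterexample for Riemann sums [18].

## 2. Lacunary and independent times

Write $\|y\|$ for the distance from $y$ to the nearest integer. The first lemma is standard. When using it we always include the time 0 in $F$.

**LEMMA 2.1.** *Let $V$ be a finite-valued measurable stationary process, $F$ a finite set of times and $\delta>0$. Every system has a partition whose distribution on $F$ is within $\delta$ of that of $V$ in total variation.*

**PROOF.** The Rokhlin lemma (see [11] for flows) gives, for large $H$, a tower $B\times[0,H)$ of measure greater than $1-\delta/2$. It carries a product measure, $B$ is nonatomic, and time acts by translating the second coordinate.

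Attach to each $b\in B$, measurably, a path $v(b)$, so that $v$ has the law of $V$. Put $P(b,s)=v(b)_s$, and define $P$ arbitrarily off the tower. For each $s$ with $s+F\subset[0,H)$, the names of the points $(b,s)$ have exactly the required distribution on $F$. The remaining $s$ have proportion less than $\delta/2$ when $H$ is large. □

In the rest of this section $T$ is as in Theorem 1.

**LEMMA 2.2.** *Let $I_1,I_2,\dots$ be disjoint finite subsets of $T$ and let $\varepsilon>0$. There are an integer $J$ and a stationary $\{0,1\}$-valued process $V$ with $\Pr\{V_0=1\}\le\varepsilon$ such that, almost surely, $V\equiv1$ on some $I_j$ with $j\le J$.*

**PROOF.** 1. Fix $K\ge2$. We first split $T$ into sets $T_1,\dots,T_R$ with the following property. Given finitely many points $t$ of one $T_r$ and targets $a_t$, there is a real $\lambda$ with $\|\lambda t-a_t\|\le1/K$ for all of them.

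If $T$ is independent, Kronecker's theorem allows $R=1$. If $T$ is lacunary, take $R=\lceil\log K/\log\rho\rceil$ and split according to the index modulo $R$. Successive points $t<t'$ of a class then satisfy $t'\ge Kt$. An interval of admissible $\lambda$ for $t$ has length $2/(Kt)\ge2/t'$, so it contains a whole admissible interval for $t'$. Nested intervals give $\lambda$.

2. Index the first $J=K^R$ sets $I_j$ by the vectors $(j_1,\dots,j_R)\in\{1,\dots,K\}^R$. Choose $\lambda_r$ with
$$\|\lambda_rt+j_r/K\|\le1/K\qquad\text{for all }j\text{ and all }t\in I_j\cap T_r.$$
Let $\theta_1,\dots,\theta_R$ be independent and uniform modulo 1. Put $V_t=1$ exactly when $\|\theta_r+\lambda_rt\|\le2/K$ for some $r$.

There is always a vector $j$ with $\|\theta_r-j_r/K\|\le1/K$ for all $r$, and then $V\equiv1$ on $I_j$. Finally $\Pr\{V_0=1\}\le4R/K$, which tends to 0 as $K\to\infty$. □

**LEMMA 2.3.** *For every $w\in A^T$ there is $c>0$ such that, for each finite $F\subset T$, some stationary $A$-valued process equals $w$ on $F$ with probability at least $c$.*

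**PROOF.** If $T$ is independent, choose $\lambda$ with $\|\lambda t-w_t/q\|<1/(4q)$ on $F$. Let $W_t$ be the letter $a$ for which $a/q$ is nearest to $\theta+\lambda t$ modulo 1, where $\theta$ is uniform. Then $W=w$ on $F$ whenever $\|\theta\|<1/(4q)$.

If $T$ is lacunary, we use Strzelecki's theorem [20]: every bounded function on $T$ is the restriction of an almost periodic function. Hence $w$ is within $1/8$, on all of $T$, of a finite sum $\operatorname{Re}\sum b_ke^{2\pi i\lambda_kt}$. Let $W_t$ be the letter nearest to $\operatorname{Re}\sum b_ke^{2\pi i(\theta_k+\lambda_kt)}$, with independent uniform $\theta_k$. When all the $\|\theta_k\|$ are small enough, $W=w$ on all of $T$. □

**PROOF OF THEOREM 1.** 1. Cover $M$ by an increasing sequence of closed nowhere dense sets $M_j$. We cut $T$ into consecutive nonempty finite sets $I_j$ and choose $w\in A^T$ so that
$$x=w\text{ on }I_j\quad\Longrightarrow\quad x\notin M_j.$$
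Given $I_1,\dots,I_{j-1}$, go through the finitely many words on their union. For each in turn, lengthen $I_j$ and the word on it until the combined cylinder misses $M_j$.

Let $O_l$ be the set of partitions whose sample lies in $M_l$ with probability less than $1/l$. It is open, because $M_l$ is closed and the law of the sample depends continuously on the partition in the weak topology. A partition in every $O_l$ gives $M$ probability 0. So (i) follows once we show that $O_l$ is dense.

2. Fix $\varepsilon>0$. Take $c$ from Lemma 2.3 and $m$ with $(1-c)^m<\varepsilon$. Apply Lemma 2.2 to $(I_j)_{j\ge l}$, $m$ times in succession, to get processes $V^1,\dots,V^m$. Let $F_i$ be the union of the finitely many $I_j$ used for $V^i$. We can arrange that
$$\Pr\{V^i_0=1\}\le\frac{\varepsilon}{m\,(1+|F_1\cup\dots\cup F_{i-1}|)}.$$
Let $W^i$ equal $w$ on $F_i$ with probability at least $c$, and take all $2m$ processes independent.

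Put $Y_t=W^i_t$ for the largest $i$ with $V^i_t=1$, and $Y_t=*$ if there is no such $i$. Then $\Pr\{Y_0\ne*\}\le\varepsilon$. With probability at least $1-2\varepsilon$, some $W^i$ equals $w$ on $F_i$ and no $V^{i'}$ takes the value 1 on $F_1\cup\dots\cup F_{i'-1}$. In that case $Y=w$ on the set $I_j$ that $V^i$ covers.

3. Copy $Y$ into the given system by Lemma 2.1, with error $\varepsilon$ on $\bigcup F_i$, and call the result $Q$. Given a partition $P$, replace it by $Q$ wherever $Q\ne*$. This moves $P$ by at most $2\varepsilon$. The new sample agrees with $w$ on some $I_j$, $j\ge l$, with probability at least $1-3\varepsilon$. For small $\varepsilon$ the new partition lies in $O_l$, and (i) is proved.

4. Suppose that a Borel set $C$ separates the two families in (ii). By the Baire property there is a cylinder $U$, on a finite set $F$, such that $U\cap C$ or $U\setminus C$ is meager.

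In the first case, consider the partitions with $p<\varepsilon$ that give $U$ positive probability. They form an open set. It is nonempty: take a set $B$ of small positive measure whose images $f_tB$, $t\in F$, are disjoint, write the letters of $U$ on them, and write 0 elsewhere. By (i), one of these partitions gives $U\cap C$ probability 0. Its sample then lies outside $C$ with positive probability, a contradiction.

The second case is the same, using the partitions with $p>1-\varepsilon$. □

## 3. Flows

Let $S^{(n)}$ be the scheme of [16, Theorem 2]. Given a path on $[0,n]$, it concatenates independent blocks of length $N=N(n)=o(n)$, drawn uniformly from the blocks that start at integer times. For every continuous-time $B$-process, $\bar d(S^{(n)},X)\to0$ almost surely.

Suppose two paths differ on a set of measure $\delta n$. Couple the two guesses by drawing the same starting times. Almost every instant lies in at most $N$ of the $n-N+1$ blocks, so for large $n$
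$$\bar d\big(S^{(n)}(x),S^{(n)}(\tilde x)\big)\le2\delta.\tag{1}$$

**PROOF OF THEOREM 2(a).** On the $k$th stretch put $\tilde x_t=x_{a_i}$ for $a_i\le t<a_{i+1}$, and apply $S^{(k)}$ to $\tilde x$ on $[a_0,a_0+k]$. The expected proportion of time at which $\tilde x\ne x$ is at most
$$\sup_{0\le h\le1/k}\Pr\{x_0\ne x_h\}.$$
This tends to 0, since a measurable flow is continuous in measure. By stationarity, the guess made from the true path on $[a_0,a_0+k]$ tends to $X$ in probability. Now use (1). □

**LEMMA 3.1.** *Let $D_k(\omega)$ be the measure of the set of $t\in[0,1)$ at which $x_t$ differs from the value at the last point of $2^{-k}\mathbb Z$ not exceeding $t$. Then $D_k\to0$ almost surely.*

**PROOF.** Let $g_k(\omega)$ be the proportion of $h\in[0,2^{-k})$ with $x_h\ne x_0$, and let $g_r^*=\sup_{k\ge r}g_k$. The Lebesgue density theorem along paths, together with Fubini's theorem, gives $g_r^*\downarrow0$ almost surely. For $k\ge r$,
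$$D_k(\omega)\le2^{-k}\sum_{0\le i<2^k}g_r^*(f_{i2^{-k}}\omega).\tag{2}$$

Jessen's theorem [9] says that if $\psi$ is integrable with period 1, then $2^{-k}\sum_{i<2^k}\psi(s+i2^{-k})\to\int_0^1\psi$ for almost every $s$. Apply it to the restrictions of $t\mapsto g_r^*(f_t\omega)$ to rational intervals of length at most 1. As $g_r^*$ is bounded, its dyadic Riemann sums over $[s,s+1)$ converge to the integral for almost every $s$. By stationarity and Fubini's theorem, this holds almost surely at $s=0$.

Hence (2) gives $\limsup D_k\le\int_0^1g_r^*(f_t\omega)\,dt$. Let $r\to\infty$. □

**PROOF OF THEOREM 2(b).** Interpolate the sample by a step function as in (a). The proportion of error on $[0,n]$ is $n^{-1}\sum_{k<n}D_k(f_k\omega)$. By the ergodic theorem, its upper limit is at most $\int\sup_{k\ge r}D_k\,d\mu$ for every $r$. By Lemma 3.1 it is therefore 0, and (1) applies. □

**PROOF OF THEOREM 2(c).** 1. Choose $\alpha_1,\alpha_2,\dots$ that are independent together with 1. Let $\mathbb D$ be the dyadic rationals, and put
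$$J_n=[n^2,(n+1)^2-1],\qquad T=\bigcup_{n\ge1}J_n\cap(\alpha_n+\mathbb D).$$
This set has fine stretches, so it reveals the process in probability.

By Lemma 3.1 and stationarity, the step functions built on the grids $\alpha_n+2^{-k}\mathbb Z$ almost surely converge in measure to the path on $J_n$. So a Borel function of the sample recovers the path almost everywhere on $\bigcup J_n$, a set of density 1. Time averages then give all the finite-dimensional distributions.

2. Suppose that $s_n$ reveals the frequency sequentially. Let $Z_t$ be the mark of the last point before $t$ of a Poisson process with independent fair marks in $\{0,1\}$. This is a $B$-process. We construct
$$X^0\equiv0,\qquad X^m=X^{m-1}\vee(V^m\wedge Z^m),$$
where the $Z^m$ are copies of $Z$, the $V^m$ are $B$-processes, and all of these are independent. Stage $m$ also produces a finite set $F_m\subset T$. At the start of that stage put
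$$\delta_m=\frac{2^{-m}}{10\max(1,|F_1|,\dots,|F_{m-1}|)},$$
and choose $K\ge2/\delta_m$.

3. The $B$-process $Y=X^{m-1}\vee Z^m$ has frequency at least $1/2$. Let $H^N$ be the sample that equals $X^{m-1}$ on $J_1,\dots,J_N$ and $Y$ on the later intervals.

Consider the event that $Z^m$ vanishes on $[0,(N+1)^2-1]$ and that a Poisson point falls in the gap after $J_N$. It has positive probability, and given this event the sample of $Y$ has the law of $H^N$. Thus $\lim s_n(H^N)\ge1/2$ almost surely.

We can therefore choose $0=N_0<N_1<\dots<N_{K+1}$ and $n_1,\dots,n_K\ge m$ such that
$$\Pr\{s_{n_j}(H^{N_j})>1/3\}\ge0.9,$$
and the first $n_j$ points of $T$ lie in $J_1\cup\dots\cup J_{N_{j+1}}$. Let $F_m$ consist of the first $\max n_j$ points. For $0\le j\le K$, its $j$th *group* is the part lying in the $J_n$ with $N_j<n\le N_{j+1}$.

4. For some $k$, all points of $F_m$ have the form $\alpha_n+i2^{-k}$. Kronecker's theorem, applied to $2^{-k}$ and the $\alpha_n$, gives $\lambda$ such that $\lambda t$ is as close as we like to $j/(K+1)$ modulo 1 on the $j$th group.

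Let $V_t=1$ exactly when $\theta+\lambda t\in[0,1/(K+1))$ modulo 1, with $\theta$ uniform. Outside an event of probability $\delta_m/2$, the restriction of $V$ to $F_m$ is the indicator of one uniformly chosen group. Let $V^m$ be a copy of $V$ in a new Bernoulli flow, with error $\delta_m/2$ on $F_m$. Then $p(V^m)\le\delta_m$.

When $V^m$ selects a group $j\ge1$, the process $X^m$ agrees with $H^{N_j}$ on the first $n_j$ points. So with probability at least $0.8$ we have $s_{n_j}(X^m)>1/3$ for some $j$.

5. The process $X=\sup X^m$ is a $B$-process with $p(X)\le1/10$. It differs from $X^m$ on $F_m$ with probability at most $1/10$. Hence for every $m$, with probability at least $0.7$, $s_n(X)>1/3$ for some $n\ge m$. This contradicts $s_n(X)\to p(X)$. □

## 4. Can one recognize a revealing set?

We attach a finite set of times to every node. Along a branch these sets obey a maximal inequality. In a tree without branches, a perturbation of small density can replace long portions of the sample by fair coin tosses.

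**CONSTRUCTION.** Let $\Gamma$ be the free abelian group with one generator $e_u$ for each node $u$, and write $|u|$ for the length of $u$. We choose integers $N_u$ by induction on $|u|$, and define three probability measures on $\Gamma$:

- $\tau_u$ is uniform on $\{e_u,2e_u,\dots,N_ue_u\}$;
- $\kappa_u$ is the law of $(a-b)e_u$, where $a,b$ are independent and uniform on $\{1,\dots,2N_u\}$;
- $\beta_u$ is the convolution of the $\kappa_v$ over the proper initial segments $v$ of $u$, and is the point mass at 0 if $|u|=1$.

Note that $\tau_u\le4\kappa_u$. Given a map $\varphi_u:\{1,\dots,N_u\}\to\operatorname{supp}\beta_u$, let $\nu_u$ be the uniform measure on
$$G_u=\{ie_u+\varphi_u(i):1\le i\le N_u\}.$$

**LEMMA 4.1.** *One can choose $N_u\ge2^{|u|}$ and $\varphi_u$ so that $|\hat\nu_u-\hat\tau_u\hat\beta_u|\le2^{-|u|}$ at every character of $\Gamma$.*

**PROOF.** The finitely supported measure $\beta_u$ is known before $N=N_u$ is chosen. Take the $\varphi_u(i)$ independent with law $\beta_u$. The quantity to be estimated is at most the sum, over $\gamma\in\operatorname{supp}\beta_u$, of
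$$\sup_\theta\Big|\frac1N\sum_{i=1}^N\big(1_{\{\varphi_u(i)=\gamma\}}-\beta_u(\gamma)\big)e^{2\pi\sqrt{-1}\,i\theta}\Big|.$$
Each of these polynomials has derivative bounded by $2\pi N$. Hoeffding's inequality at $N^2$ equally spaced points shows that each supremum tends to 0 in probability as $N\to\infty$. □

We fix such a choice.

**LEMMA 4.2.** *Let $b_1,b_2,\dots$ be a branch, with $|b_k|=k$. Let $\pi:\Gamma\to\mathbb Z$ be a homomorphism that is one-to-one on each $G_{b_k}$. For every $B$-process, the proportion of 1's on $\pi(G_{b_k})$ converges almost surely to $p(X)$.*

**PROOF.** A measure $\nu$ on $\Gamma$ acts on $L^2(\mu)$ by $\nu h=\sum_\gamma\nu(\gamma)\,h\circ f_{\pi(\gamma)}$. We use Rota's inequality [17]: if $R_1,R_2,\dots$ are measure-preserving Markov operators, then
$$\Big\|\sup_k|R_1^*\cdots R_k^*R_k\cdots R_1h|\Big\|_2\le2\|h\|_2.$$
Each $\kappa_{b_k}$ has the form $R_k^*R_k$, and all these operators commute. So the inequality applies to the measures $\kappa_{b_k}*\beta_{b_k}$.

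Next, $\tau_{b_k}\le4\kappa_{b_k}$. By Lemma 4.1 and the spectral theorem, $\nu_{b_k}-\tau_{b_k}*\beta_{b_k}$ has operator norm at most $2^{-k}$. Therefore
$$\Big\|\sup_k|\nu_{b_k}h|\Big\|_2\le9\|h\|_2.$$

Realize the system as the shift on independent variables. If $h$ is bounded and depends on finitely many of them, then $\nu_{b_k}h$ has variance $O(1/N_{b_k})=O(2^{-k})$, so it converges almost surely to $\int h$. Such $h$ are dense, and the maximal inequality extends the convergence to all of $L^2$. □

**PROOF OF THEOREM 3.** Fix a branch and write $N_k=N_{b_k}$. We build $T$ and the values $c_k=\pi(e_{b_k})$ together, starting from $t_1=1$.

At stage $k$, keep appending twice the last time until $\varepsilon_n\le1/(4N_k)$ for all later indices $n$. Then choose $c_k$ so large that $|\pi(\varphi_{b_k}(i))|\le c_k/4$ for all $i$, and $3c_k/4$ is at least twice the last time. Append $\pi(G_{b_k})$.

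Its points are at least $c_k/2$ apart and do not exceed $2N_kc_k$, so their successive ratios are at least $1+1/(4N_k)$. Lemma 4.2 now gives the scheme. □

A *gate* is a family $D_1,\dots,D_K$ of $K=2^d-1$ disjoint sets of nodes, each of which contains all extensions of its members. Its *cost* is $2^{-d}$.

**LEMMA 4.3.** *For every gate there are a stationary field $g:\Gamma\to\{0,1\}$ and a random index $k\in\{0,\dots,K\}$ with*
$$\Pr\{g(0)=1\}=\Pr\{k=0\}=2^{-d}$$
*and the following property. Given a value $k\ge1$, the field consists of independent fair bits on $\bigcup_{u\in D_k}G_u$ and vanishes on every other $G_u$.*

**PROOF.** Let $h_1,\dots,h_K$ be the nonzero vectors of $\mathbb F_2^d$, and let $h_0=0$. Let $p_l$ be the projection of $\Gamma$ onto the coordinates in $D_l$. Take independent fair bits $z_l(\eta)$ for $1\le l\le K$ and $\eta\in p_l\Gamma$, and put
$$\sigma(\gamma)=\sum_{l=1}^Kz_l(p_l\gamma)\,h_l,\qquad g(\gamma)=1_{\{\sigma(\gamma)=0\}}.$$
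The field is stationary and $\sigma(0)$ is uniform. Define $k$ by $\sigma(0)=h_k$, and suppose that $k\ge1$.

A point $\gamma\in G_u$ is supported on the initial segments of $u$. Hence $p_l\gamma=0$ unless $u\in D_l$. If $u$ lies in no $D_l$, then $\sigma(\gamma)=h_k\ne0$. If $u\in D_l$, then
$$\sigma(\gamma)=h_k+\big(z_l(p_l\gamma)+z_l(0)\big)h_l.$$
For $l\ne k$ this never vanishes. For $l=k$ it gives $g(\gamma)=z_k(p_k\gamma)+z_k(0)$ modulo 2.

In the last case $p_k\gamma$ is nonzero and determines $\gamma$. Indeed, $u$ is the longest node in its support, and the coefficient of $e_u$ identifies the point of $G_u$. So these bits are independent and fair, given all the $z_l(0)$. □

A *selection* from finitely many gates is a union of one set from each gate. Call a set $Q$ of nodes *light* if the following holds for every $\varepsilon>0$ and every sequence $I_1,I_2,\dots$ of disjoint finite sets of nodes:

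> There are an integer $J$ and finitely many gates, of total cost at most $\varepsilon$, such that every selection contains $I_j\cap Q$ for some $j\le J$.

**LEMMA 4.4.** *A tree without an infinite branch is light.*

**PROOF.** 1. A finite set is light, since some $I_j$ misses it.

2. The union of two light sets $Q,Q'$ is light. Using $Q$ repeatedly, cut the indices $j$ into consecutive finite groups $\mathcal J_1,\mathcal J_2,\dots$. The $r$th group comes with gates of cost at most $\varepsilon2^{-r-1}$, every selection from which contains $I_j\cap Q$ for some $j\in\mathcal J_r$.

Now use $Q'$, with cost $\varepsilon/2$, on the sets $I'_r=\bigcup_{j\in\mathcal J_r}I_j$. This involves finitely many $r$. Take the resulting gates together with the gates of those groups. A selection contains $I'_r\cap Q'$ for one such $r$, and $I_j\cap Q$ for some $j\in\mathcal J_r$. It therefore contains $I_j\cap(Q\cup Q')$.

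3. Let $C(v)$ consist of $v$ and all its extensions. Suppose that the sets $C(v_1),C(v_2),\dots$ are disjoint and that each $Q_n\subset C(v_n)$ is light. We claim that $Q=\bigcup Q_n$ is light.

Choose $K=2^d-1$ with $2^{-d}\le\varepsilon/2$, and put $n_0=0$. For $r=1,\dots,K$ in turn, note that $Q^r=Q_1\cup\dots\cup Q_{n_{r-1}}$ is light by steps 1 and 2. Take $J_r$ and gates of cost at most $\varepsilon/(2K)$ such that every selection contains $I_j\cap Q^r$ for some $j\le J_r$. Then choose $n_r>n_{r-1}$ so large that
$$I_j\cap Q\subset Q_1\cup\dots\cup Q_{n_r}\qquad\text{for all }j\le J_r.$$
Finally, add one more gate, whose sets are
$$D_r=\bigcup_{n_{r-1}<n\le n_r}C(v_n),\qquad1\le r\le K.$$
The total cost is at most $\varepsilon$. A selection contains some $D_r$, and for this $r$ it contains $I_j\cap Q^r$ for some $j\le J_r$. It therefore contains $I_j\cap Q$.

4. By step 3, if a tree $\Sigma$ is not light then $\Sigma\cap C(v)$ is not light for some $v$ of length 1. By steps 1–3, if $\Sigma\cap C(v)$ is not light then the same is true for some immediate extension of $v$, which must belong to $\Sigma$. Continuing in this way produces an infinite branch. □

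**PROOF OF THEOREM 4.** 1. List all nodes as $u_1,u_2,\dots$, with each node after its initial segments, and write $N_k=N_{u_k}$. Put
$$L_k=2^{k+6}N_k,\qquad c_1=1,\qquad c_{k+1}=L_kc_k,\qquad\pi(e_{u_k})=c_k.$$
Then $|\pi(\varphi_{u_k}(i))|\le\sum_{l<k}2N_lc_l\le c_k/32$. So $\pi$ is one-to-one on each $G_{u_k}$, and the images are sets of positive integers that follow one another in order. Define
$$T_\Sigma=\bigcup_{u\in\Sigma}\pi(G_u).$$
This depends continuously on $\Sigma$, and (i) is Lemma 4.2.

2. Let $\Sigma$ have no infinite branch, and suppose that some scheme reveals the frequency sequentially along $T_\Sigma$. List the nodes of $\Sigma$ in order as $v_1,v_2,\dots$. Write $s_m$ for the guess made after the times belonging to $v_1,\dots,v_m$ have been read.

Under fair coin tossing every finite word has positive probability. Hence $s_m\to1/2$ almost surely when any fixed word is continued by fair tosses. We can therefore choose $m_1<m_2<\cdots$ with the following property, where $I_j=\{v_m:m_j<m\le m_{j+1}\}$:

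> $(*)$ Whatever is read at $v_1,\dots,v_{m_j}$, independent fair bits at the nodes of $I_j$ make $s_{m_{j+1}}>1/3$ with probability at least $0.9$.

3. Fix $l\ge1$ and put $\varepsilon_l=2^{-l}/100$. Apply Lemma 4.4 to $(I_j)_{j\ge l}$ with cost $\varepsilon_l$. This involves only the $I_j$ with $l\le j\le J$, for some $J$. Let $g$ be the sum modulo 2 of independent fields attached to the resulting gates by Lemma 4.3. Then $g$ is stationary and $\Pr\{g(0)=1\}\le\varepsilon_l$.

With probability at least $1-\varepsilon_l$, all the random indices are nonzero. Given such indices, $g$ consists of independent fair bits at the selected nodes and vanishes at the others. The selected nodes include some $I_j$ with $l\le j\le J$.

Let $E_l$ be the event that $s_{m_{j+1}}>1/3$ for some $j$ with $l\le j\le J$. By $(*)$, if we read the values of $g$ plus any fixed word modulo 2, then $E_l$ has probability at least $0.9(1-\varepsilon_l)$.

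4. We transfer $g$ to $\mathbb Z$. Choose $n$ so that $v_1,\dots,v_{m_{J+1}}$ occur among $u_1,\dots,u_n$. Let $U$ be uniform modulo $c_{n+1}$ and independent of $g$. Expand
$$U+t\equiv\sum_{k\le n}d_k(t)c_k\pmod{c_{n+1}},\qquad0\le d_k(t)<L_k,$$
and put
$$d(t)=\sum_{k\le n}d_k(t)e_{u_k},\qquad V_t=g(d(t)).$$
The process $V$ is stationary and $\Pr\{V_0=1\}\le\varepsilon_l$.

With probability at least $1-\sum4N_k/L_k=15/16$, we have $2N_k\le d_k(0)<L_k-2N_k$ for all $k\le n$. In that case no carries occur, so
$$V_{\pi(\gamma)}=g(d(0)+\gamma)\qquad\text{for all }\gamma\in G_{u_1}\cup\dots\cup G_{u_n}.$$
Given such a $U$, these values have the same law as the $g(\gamma)$, by stationarity.

5. Copy $V$ into a Bernoulli shift by Lemma 2.1, with error $\varepsilon_l$ on these finitely many times, and call the copy $V^l$. Then $p(V^l)\le2\varepsilon_l$. If we read $V^l$ plus any fixed word, $E_l$ has probability at least
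$$\tfrac{15}{16}\cdot0.9\,(1-\varepsilon_l)-\varepsilon_l>0.8.$$

Take the $V^l$ independent, and let $X=\sum_lV^l$ modulo 2. At each time the sum is almost surely finite, so $X$ is a $B$-process, and $p(X)\le1/50$. Conditioning on all the summands except $V^l$ shows that $E_l$ has probability greater than $0.8$ under $X$, for every $l$. Hence $\limsup s_m\ge1/3$ with probability at least $0.8$. This contradiction proves (ii).

6. The trees with an infinite branch do not form a Borel set [10, Section 27.A]. Requiring that all nodes of length 1 be present does not affect this. By (i) and (ii), that set is the preimage, under a continuous map, of the family of sets that reveal the frequency sequentially. □

## 5. Long intervals and concluding remarks

**PROOF OF THE PROPOSITION.** 1. Suppose that $T$ contains no $k$ consecutive integers. Mark the intervals of length $k$ on which an auxiliary coin-tossing sequence reads $10\cdots0$; they are disjoint. Take a second coin-tossing sequence, and in each marked interval adjust its last bit to make the sum even.

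The result is a $B$-process. It differs from coin tossing, because $k$ consecutive bits have an even sum with probability greater than $1/2$. But every marked interval has a point outside $T$, so the sample has exactly the law of coin tossing. Thus $T$ reveals the process in none of the three senses.

2. Suppose that $T$ contains arbitrarily long intervals. Choose $[a_k,a_k+\ell_k+k]\subset T$ with $\ell_k\ge k$ and $\ell_k\ge a_{k-1}+\ell_{k-1}$. The intervals $F_k=[a_k,a_k+\ell_k)$ satisfy
$$\Big|\bigcup_{i<k}(F_k-F_i)\Big|\le2|F_k|.$$
The pointwise ergodic theorem holds along any Følner sequence with this property [12]; see also [2].

For each $s\in F_k$, apply the scheme of [16, Theorem 1] to $x_s,\dots,x_{s+k}$. Among these guesses, choose one that is the center of a smallest closed $\bar d$-ball containing more than half of them.

Fix $\delta>0$. For large $r$, the event that some guess based on $x_0,\dots,x_k$ with $k\ge r$ is more than $\delta$ from $X$ has probability less than $1/2$. Apply the ergodic theorem along $F_k$ to this event. Almost surely, for all large $k$, more than half of our guesses are within $\delta$ of $X$. The chosen one is then within $3\delta$. □

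**REMARKS.** 1. The proof of Theorem 1(ii) uses only the Baire property of the separating set. Some such restriction is needed. Under the continuum hypothesis, Mokobodzki's medial limit [13] is a universally measurable function that returns the limit of every bounded sequence converging in probability. It would recover the frequency along every unbounded $T$.

2. We do not know whether the sets in Theorem 4(ii) can reveal the frequency in the Borel sense. Theorem 2(c) shows that, at least in continuous time, this is a separate question.

3. Theorem 4 concerns the frequency. We do not know whether the sequences of real times that reveal the whole process sequentially form a Borel family.
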